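# Entangled Posteriors from Separable Observations in the Bayesian Calculus for Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes rule of Warmuth and Kuzmin combines a prior density matrix with a likelihood matrix through the product $S\odot T=\exp(\log S+\log T)$. On a joint space this product can be entangled although both factors are separable. We ask how many separable observations are needed to reach a given posterior from the uniform prior. Equivalently, how many Hamiltonians with separable Gibbs states must be added to obtain a given Hamiltonian?

On $\mathbb C^m\otimes\mathbb C^n$ with $2\le m\le n$, every density matrix of full rank is reached exactly after $\lfloor m/2\rfloor+1$ observations, however badly it is conditioned. This number is optimal when $n\ge 2m(m-1)$. For every $n$, some posteriors need more than $m/4$.

Pure states need at most two observations. A uniformly random density matrix needs $\sqrt m$, up to factors of $\log n$, and the lower bound persists when an error of $1/5$ in trace distance is allowed.

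## 1 Introduction

A density matrix is a mixture of dyads $ww^*$, where the $w$ are unit vectors. On a joint space some dyads come from product vectors $w=x\otimes y$. Their mixtures are called *separable*, and all other density matrices are *entangled*. A conventional joint distribution is a diagonal matrix, so it is always separable.

In the calculus of [WK], an observation is described by a likelihood matrix $S$, and it turns the prior $W$ into a posterior proportional to $W\odot S$. After observations $S_1,\dots,S_k$, the uniform prior has become a multiple of
$$S_1\odot\cdots\odot S_k .$$
In the conventional case every posterior is separable and can be reached in one step. In the generalized case something new happens already for two qubits. Let $e_1,e_2$ be the standard basis, let $g_\pm=(e_1\pm e_2)/\sqrt2$, and take the projections onto
$$\operatorname{span}\{e_1\otimes e_1,\ e_2\otimes e_2\}\qquad\text{and}\qquad\operatorname{span}\{g_+\otimes g_+,\ g_-\otimes g_-\}.$$
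Both are separable. Their $\odot$ product is the projection onto the intersection, which is spanned by the maximally entangled vector $e_1\otimes e_1+e_2\otimes e_2$.

So the Bayes rule creates entanglement from separable evidence, and it is natural to ask how much evidence a given posterior requires. We call the least number of separable factors its *separable length*. We determine the largest length of a full-rank posterior within a factor of about two, and exactly when one space is much larger than the other. We also determine the typical length up to logarithmic factors. Length behaves quite differently from the usual measures of entanglement, since maximally entangled states have length two.

The Bayes rule was introduced in [War05], and Cerf and Adami [CA99] used the same exponential formula to obtain a necessary condition for separability. We know of no earlier study of products of separable factors, but two known results give upper bounds.

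- All matrices near the identity are separable [GB02]. Hence $W^{1/k}$ is separable for large $k$ if $W$ has full rank. This $k$ grows without bound with the condition number of $W$. Separability at high temperature has also been studied for local Hamiltonians [BLMT24].
- If $m$ is a prime power, the dyads of $m+1$ mutually unbiased bases span the Hermitian $m\times m$ matrices [WF89]. So $\log W$ is a sum of $m+1$ matrices, each block diagonal in some basis of the first space. Their exponentials are separable, which gives the bound $m+1$.

The second argument is the one behind counting local measurement settings for an entanglement witness [G+02]. To save the factor of two we use separable matrices with entangled eigenvectors. The main difficulty for lower bounds is that the logarithms of the factors may be huge and cancel almost completely. For this reason, results on the size of the separable set, such as [ASY14], do not by themselves bound the length from below.

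Section 2 collects notation and standard facts, and Section 3 treats pure states. Sections 4 and 5 give the lower and upper bounds for the worst case. Section 6 treats random density matrices, and Section 7 lists the results together. A combinatorial construction is deferred to the appendix.

## 2 Facts on Matrices and Basic Notation

The joint space is $\mathbb C^m\otimes\mathbb C^n$, with $2\le m\le n$ and $N=mn$. We say *positive* for positive semidefinite and *strictly positive* for positive definite. A positive matrix is separable if it is a finite sum of matrices $ww^*$ with $w$ a product vector of any length. The separable matrices form a closed convex cone, and by Carathéodory's theorem $N^2$ terms suffice.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Trace distance is half the trace norm of the difference. The letters $c,C$ denote positive absolute constants that may change from line to line.

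**F1.** The product $\odot$ is commutative and associative, has neutral element $I$, and is homogeneous in each factor. The range of a product is the intersection of the ranges [WK, OP1–OP8]. In particular, all factors of a strictly positive product are strictly positive, and then their logarithms add.

**F2.** As $\varepsilon\downarrow0$, the product $(S_1+\varepsilon I)\odot\cdots\odot(S_k+\varepsilon I)$ tends to $S_1\odot\cdots\odot S_k$. This follows from [WK, OP2] and the standard limit $e^{B-tD}\to Pe^{PBP}P$ as $t\to\infty$, where $B$ is Hermitian, $D$ is positive and $P$ projects onto $\ker D$.

**F3.** If $S$ is strictly positive and $e^{-a}S\le T\le e^aS$, then $\|\log S-\log T\|\le a$. This is operator monotonicity of the logarithm [Bha97].

**F4.** If $W=e^X/\operatorname{tr}e^X$ and $W'=e^{X'}/\operatorname{tr}e^{X'}$, then $\|W-W'\|_1\le\|X-X'\|$. Indeed, the two relative entropies of $W$ and $W'$ add up to $\operatorname{tr}((W-W')(X-X'))$, and by Pinsker's inequality their sum is at least $\|W-W'\|_1^2$.

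**F5.** The dimension of a semialgebraic set does not increase under closure or under a semialgebraic map. It is at most the dimension of the image plus the largest dimension of a fibre [BCR98].

## 3 Separable Length and Pure States

For a nonzero positive matrix $W$, let $\ell(W)$ be the least $k$ such that $W=S_1\odot\cdots\odot S_k$ with all $S_i$ separable. Scaling $W$ does not change $\ell(W)$, and a factorization can always be padded with copies of $I$. We write
$$L(m,n)=\sup\{\ell(W): W\text{ strictly positive}\}.$$

The example in the introduction extends to all dyads. The two subspaces used for this are familiar from the verification of pure states [LHZ19].

**Theorem 1.** *Every entangled dyad has separable length two.*

*Proof.* Identify $x\otimes y$ with the matrix $xy^\top$. In its Schmidt bases the given vector is an $r\times r$ diagonal matrix $\Sigma$ with positive diagonal. The diagonal $r\times r$ matrices are spanned by rank-one matrices. So are the matrices $\Sigma\Gamma$ with $\Gamma$ circulant, because the circulants are spanned by the dyads of the Fourier basis. Each of these two spaces is therefore the range of a separable matrix.

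A diagonal circulant is scalar, so the two spaces intersect in $\mathbb C\Sigma$. By F1 the $\odot$ product of the two separable matrices is a positive multiple of the given dyad. ∎

## 4 A Lower Bound via Flags of Product Vectors

The separable cone has full dimension, so counting its parameters gives nothing. We show that, seen from far away, its image under the logarithm has much smaller dimension.

Let $\mathcal F$ consist of all matrices $\sum_p\lambda_pe_pe_p^*$, where the $\lambda_p$ are real and $e_1,\dots,e_N$ arise by Gram–Schmidt orthogonalization from a basis of product vectors. This is a semialgebraic cone.

**Lemma 2.** *If $S$ is separable and strictly positive, then $\log S$ lies within $2N\log N$ of $\mathcal F$ in operator norm.*

*Proof.* Write $S=\sum_jw_jw_j^*$ with at most $N^2$ product vectors. We use Gram–Schmidt with pivoting. Let $v_p$ be a vector $w_j$ farthest from the span of $v_1,\dots,v_{p-1}$. Let $d_p>0$ be its distance from that span and $e_p$ the resulting unit vector. Put $\Delta=\sum_pd_pe_pe_p^*$.

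By the choice of $v_p$ we have $|e_p^*w_j|\le d_p$ for all $j$. Hence $\Delta^{-1}S\Delta^{-1}\le N^3I$.

In the basis $(e_p)$, the matrix $M$ with columns $\Delta^{-1}v_p$ is triangular with unit diagonal and entries of modulus at most one. It has determinant one and norm at most $N$, so its least singular value is at least $N^{1-N}$. Hence $\Delta^{-1}S\Delta^{-1}\ge MM^*\ge N^{2-2N}I$. Now apply F3 to $S$ and $\Delta^2$, noting that $\log\Delta^2\in\mathcal F$. ∎

**Theorem 3.** *With $q=(m-1)(n-1)$,*
$$L(m,n)\ \ge\ \frac{N^2}{N^2-q(q+1)}\ >\ \frac{mn}{2(m+n)} .$$
*If $n\ge2m(m-1)$, then $L(m,n)\ge\lfloor m/2\rfloor+1$.*

*Proof.* A member of $\mathcal F$ is determined by $N$ real numbers and the flag $V_p=\operatorname{span}(v_1,\dots,v_p)$. Given $V_{p-1}$, the space $V_p$ is determined by a product vector up to scale. This is a choice of complex dimension $s=m+n-2$. The space $V_p$ is also a point of a projective space of complex dimension $N-p$. Since $N-1-s=q$, F5 gives
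$$\dim\mathcal F\le N+2\sum_{p=1}^N\min(s,N-p)=N^2-q(q+1)=:f .$$

Suppose $kf<N^2$. The closure of the $k$-fold sum $\mathcal F+\dots+\mathcal F$ is a cone of dimension less than $N^2$, so some Hermitian $H$ lies outside it. The distance from $tH$ to this cone grows linearly in $t$. By F1 and Lemma 2, the inequality $\ell(e^{tH})\le k$ would bound that distance by $2kN\log N$. Thus $\ell(e^{tH})>k$ for large $t$, which proves the first inequality.

With $g=N-q=m+n-1$ we have $f<g(2N-g)<2N(m+n)$, which proves the second. If $n\ge2m(m-1)$, then $g^2\ge2mn(m-1)$. This rearranges to $g(2N-g)\le2mn^2$, and so $L(m,n)>m/2$. ∎

## 5 An Upper Bound via Cancelling Observations

We now make use of the cancellations. The factors will have logarithms $tX_i+Z_i+O(1/t)$, where $t$ is large and $\sum_iX_i=0$. We first find which $Z_i$ are available. We then arrange that their sums fill almost the whole space, and finally remove the error by a fixed point argument.

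### 5.1 The Logarithm of a Strongly Graded Mixture

**Lemma 4.** *Let $X=\sum_p\lambda_pe_pe_p^*$, with $(e_p)$ orthonormal and $\lambda_1>\dots>\lambda_N$. Let $v_p=e_p+\delta_p/t+O(t^{-2})$ and $S_t=\sum_pe^{t\lambda_p+c_p}v_pv_p^*$, with $c_p$ real. For large $t$ the matrix $S_t$ is strictly positive and*
$$\log S_t=tX+Z+O(1/t),$$
*where $Z$ is the Hermitian matrix whose entries in the basis $(e_p)$ are*
$$Z_{pp}=c_p,\qquad Z_{qp}=(\lambda_p-\lambda_q)\,e_q^*\delta_p\quad(q>p).$$
*The estimate is uniform when the $c_p$, the $\delta_p$ and the implied constant in $v_p$ are bounded.*

*Proof.* Work in the basis $(e_p)$. Factor the matrix with columns $v_p$ as $QR$, with $Q$ unitary and $R$ upper triangular with positive diagonal. This factorization is smooth near $I$. Therefore $R=I+O(1/t)$ and $Q=I+K/t+O(t^{-2})$, where $K$ is skew-Hermitian and $K_{qp}=e_q^*\delta_p$ for $q>p$.

Let $\Lambda=\operatorname{diag}(e^{t\lambda_p+c_p})$. For large $t$ its diagonal is decreasing, so $R'=\Lambda^{-1/2}R\Lambda^{1/2}$ is also $I+O(1/t)$. Since $S_t=Q\Lambda^{1/2}R'R'^*\Lambda^{1/2}Q^*$, F3 gives
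$$\log S_t=Q(\log\Lambda)Q^*+O(1/t)=tX+\operatorname{diag}(c_p)+KX-XK+O(1/t).\qquad∎$$

### 5.2 Reduction to a Problem on the Smaller Space

Let $a\in\mathbb R^m$ have distinct entries, and let $E$ be a Hermitian $m\times m$ matrix with no zero on its diagonal. Give each matrix position $(x,y)$ a label:

- the column label $\mathsf C_y$ if $a(y)>a(x)$, or if $x=y$ and $E_{yy}>0$;
- the row label $\mathsf R_x$ otherwise.

A *piece* of $(a,E)$ is obtained by keeping the entries of $E$ that carry one given label and setting the others to zero.

**Lemma 5.** *Let $(a_1,E_1),\dots,(a_k,E_k)$ be such pairs, with $\sum_ia_i=0$ and $\sum_iE_i=0$. Suppose their pieces span a complex subspace of $\mathbb C^{m\times m}$ of codimension at most one. Then $L(m,n)\le k$ for every $n$.*

*Proof.* **The large terms.** Let $f_1,\dots,f_n$ be the standard basis of $\mathbb C^n$. For a small $\varepsilon>0$ put
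$$A_{ib}=\operatorname{diag}(a_i)+\varepsilon bE_i,\qquad X_i=\sum_{b=1}^nA_{ib}\otimes f_bf_b^* .$$
Then $\sum_iX_i=0$. Fix $i$ and drop it from the notation. The eigenvalues of $A_b$ are
$$\lambda_{bj}=a(j)+\varepsilon bE_{jj}+O(\varepsilon^2).$$
Let $u_{bj}$ be corresponding unit eigenvectors. As $\varepsilon\to0$, the dyad $P_{bj}=u_{bj}u_{bj}^*$ tends to the $j$th coordinate projection. For small $\varepsilon$ all $N$ eigenvalues are distinct. Moreover, for $b'<b$ we have $\lambda_{by}>\lambda_{b'x}$ exactly when $(x,y)$ has a column label.

**The available bounded terms.** For each $(b,j)$ take parameters $c_{bj}\in\mathbb R$, $\xi_{bj}\in\mathbb C^m$ and $\eta_{bj}\in\mathbb C^n$ with $\eta_{bj}(b)=0$. Write $\theta$ for all of them together. The matrix
$$S_t(\theta)=\sum_{b,j}e^{t\lambda_{bj}+c_{bj}}v_{bj}v_{bj}^*,\qquad v_{bj}=(u_{bj}+\xi_{bj}/t)\otimes(f_b+\eta_{bj}/t),$$
is separable. Order the pairs $(b,j)$ by decreasing eigenvalue. Lemma 4 then applies with $\delta_{bj}=\xi_{bj}\otimes f_b+u_{bj}\otimes\eta_{bj}$, and it yields a matrix $Z(\theta)$ that is real linear in $\theta$.

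Write $Z=\sum Z_{b'b}\otimes f_{b'}f_b^*$. The diagonal blocks depend only on $c$ and $\xi$, and they can be arbitrary Hermitian matrices. For $b'<b$ we have
$$(\lambda_{by}-\lambda_{b'x})\,u_{b'x}^*u_{by}=u_{b'x}^*(A_b-A_{b'})u_{by}=\varepsilon(b-b')\,u_{b'x}^*Eu_{by},$$
and therefore
$$Z_{b'b}=\varepsilon(b-b')\sum_{x,y}\gamma_{xy}P_{b'x}EP_{by},\qquad
\gamma_{xy}=\begin{cases}\eta_{by}(b')&\text{for label }\mathsf C_y,\\[2pt]-\overline{\eta_{b'x}(b)}&\text{for label }\mathsf R_x.\end{cases}$$
Different pairs $b'<b$ use different parameters. So the blocks $Z_{b'b}$ range independently over complex subspaces, and these have spanning sets that tend to the pieces of $(a,E)$ as $\varepsilon\to0$.

Now restore $i$, and let $\mathcal T$ be the range of $(\theta_1,\dots,\theta_k)\mapsto\sum_iZ_i(\theta_i)$. Rank does not drop under small perturbations. We may therefore fix $\varepsilon$ so that $\mathcal T$ imposes no condition on the diagonal blocks, and at most one complex linear condition on each block with $b'<b$.

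Let $\mathcal N$ be the orthogonal complement of $\mathcal T$ among the Hermitian matrices. An element of $\mathcal N$ is described by at most one complex coordinate $z_{b'b}$ for each pair $b'<b$. Let $K$ send it to the skew-Hermitian $n\times n$ matrix with zero diagonal and entries $z_{b'b}$ above the diagonal, missing coordinates being zero. The map $K$ is injective.

**Symmetry.** Let $\mathbb T$ be the group of diagonal unitaries on $\mathbb C^n$. For any unitary $U$ on $\mathbb C^n$ write $Y^U=(I\otimes U)^*Y(I\otimes U)$. Replacing $S_t(\theta)$ by $S_t(\theta)^\tau$, with $\tau\in\mathbb T$, amounts to multiplying each $\eta_{bj}(b')$ by $\overline{\tau_{b'}}\tau_b$. This is an isometric action on the parameters. It follows that $\mathcal T$ and $\mathcal N$ are invariant under $\mathbb T$, and that $K(Y^\tau)=\tau^*K(Y)\tau$.

For $Y\in\mathcal T$, let $(\theta_i(Y))$ be the solution of $\sum_iZ_i(\theta_i)=Y$ of least norm. It is linear in $Y$ and commutes with the action of $\mathbb T$. Hence
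$$G(Y)=\sum_i\log S_{i,t}(\theta_i(Y))$$
satisfies $G(Y^\tau)=G(Y)^\tau$.

**Exact solution.** Let $H$ be any Hermitian matrix, and let $\mathcal B$ be the closed Frobenius ball in $\mathcal T$ of radius $\|H\|_2+1$. Since $\sum_iX_i=0$, Lemma 4 lets us fix $t$ so large that $G$ is continuous on $\mathcal B$ and $\|G(Y)-Y\|_2\le1$ there.

For $(U,Y)\in U(n)\times\mathcal B$, split the residual as
$$H^U-G(Y)=r_{\mathcal T}+r_{\mathcal N},\qquad r_{\mathcal T}\in\mathcal T,\quad r_{\mathcal N}\in\mathcal N .$$
Choose $\beta>0$ so that $\|\beta K(r_{\mathcal N})\|<\pi$ throughout, and define
$$\Phi_s(U,Y)=\bigl(Ue^{s\beta K(r_{\mathcal N})},\ Y+s\,r_{\mathcal T}\bigr),\qquad0\le s\le1 .$$
The matrix $Y+r_{\mathcal T}$ is the projection onto $\mathcal T$ of $H^U+Y-G(Y)$, so it lies in $\mathcal B$. By convexity, each $\Phi_s$ maps $U(n)\times\mathcal B$ into itself.

The maps $\Phi_s$ commute with the free action $(U,Y)\mapsto(U\tau,Y^\tau)$ of $\mathbb T$, so they descend to the quotient. The quotient is a bundle of closed balls over the flag manifold $U(n)/\mathbb T$. It is a compact manifold, with boundary, of Euler characteristic $n!\ne0$. On it $\Phi_1$ is homotopic to the identity $\Phi_0$, so Lefschetz's theorem gives a fixed point.

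Thus, for some $U$, $Y$ and $\tau\in\mathbb T$,
$$e^{\beta K(r_{\mathcal N})}=\tau,\qquad Y+r_{\mathcal T}=Y^\tau .$$
The matrix $\beta K(r_{\mathcal N})$ is the principal logarithm of a diagonal matrix, so it is diagonal. Its diagonal is zero. Hence $r_{\mathcal N}=0$ and $\tau=I$, and then also $r_{\mathcal T}=0$.

We have shown that $H^U=G(Y)$. Conjugation by $I\otimes U$ preserves separability, so $\ell(e^H)\le k$. ∎

This use of the Euler characteristic is modelled on Weil's proof that maximal tori are conjugate.

### 5.3 The Bound

Each pair $(a_i,E_i)$ has at most $2m-1$ nonzero pieces, so about $m/2$ pairs are needed to span the $m\times m$ matrices. The appendix shows that this count can be met.

**Lemma 6.** *For every $m\ge2$, the hypotheses of Lemma 5 can be satisfied with $k=\lfloor m/2\rfloor+1$.*

Lemmas 5 and 6, together with Theorem 3, give the main result.

**Theorem 7.** *For $2\le m\le n$,*
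$$\frac{mn}{2(m+n)}<L(m,n)\le\lfloor m/2\rfloor+1 .$$
*The upper bound is an equality when $n\ge2m(m-1)$.*

In particular, if one of the two spaces has dimension two or three, every full-rank density matrix is the posterior of a separable prior after a single separable observation.

## 6 Random Density Matrices

The hard examples of Section 4 are extremely badly conditioned, and the argument there says nothing about approximation. We now show that typical density matrices are also hard to reach, even approximately, but with a different exponent.

**Theorem 8.** *Let $W$ be uniformly distributed on the convex set of $N\times N$ density matrices. With probability tending to one as $n\to\infty$, uniformly in $2\le m\le n$, the following hold.*

*(a) $W^{1/k}$ is separable for $k=\lceil C\sqrt m\log n\rceil$, and hence $\ell(W)\le k$.*

*(b) Every density matrix within trace distance $1/5$ of $W$ has length greater than $c\sqrt m/\log n$.*

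Thus, for a typical posterior, repeating one weak observation is optimal up to logarithmic factors. The scale in (a) agrees with the separability threshold of [ASY14]. The substance of the theorem is (b), which allows arbitrary factors.

### 6.1 Repeating One Observation

*Proof of (a).* We expand over product dyads, in the spirit of [B+99]. For Hermitian $G$ and a unit vector $x\in\mathbb C^m$, put $G_x=(x^*\otimes I)G(x\otimes I)$ and $h(G)=\max_x\|G_x\|$. For uniform $x$ we have
$$\int(x^*Ax)\,xx^*\,dx=\frac{A+\operatorname{tr}(A)I}{m(m+1)}.$$
Consequently
$$I+G=m\int xx^*\otimes\bigl(I+(m+1)G_x-\operatorname{tr}_1G\bigr)\,dx,$$
where $\operatorname{tr}_1$ is the partial trace over $\mathbb C^m$. Since $\|\operatorname{tr}_1G\|\le m\,h(G)$, the matrix $I+G$ is separable whenever $(2m+1)h(G)\le1$.

The density matrices satisfying $W\ge N^{-4}I$ form a copy of the whole set scaled by $1-N^{-3}$. They therefore have probability $(1-N^{-3})^{N^2-1}\ge1-1/N$. Condition on a spectrum of this kind. The eigenvectors are still Haar distributed. For $k\ge8\log N$, the matrix $W^{1/k}$ is a positive multiple of $I+G$, where
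$$\operatorname{tr}G=0,\qquad\|G\|\le\frac{8\log N}{k}.$$

For a fixed unit vector $z$, concentration on the sphere [Ver18] gives $\Pr(|z^*Gz|>r\|G\|)\le2e^{-cNr^2}$. Take $1/8$-nets of the unit spheres of $\mathbb C^m$ and $\mathbb C^n$, with at most $17^{2m}$ and $17^{2n}$ points. Then $h(G)$ is at most twice the maximum of $|z^*Gz|$ over products of net points. A union bound with $r=C/\sqrt m$ shows that
$$h(G)\le C\|G\|/\sqrt m$$
except with probability $e^{-n}$. For the stated $k$, with its constant large enough, this gives $(2m+1)h(G)\le1$. ∎

### 6.2 Sparsifying a Chain of Observations

We use the sampling method of [Rud99, SS11]. Since the sampling errors of the factors are independent and have mean zero to first order, an accuracy of order $k^{-1/2}$ per factor is enough.

We need the matrix Chernoff bound [Tro12]. If independent $N\times N$ matrices satisfy $0\le Y_j\le NI$ and $\sum_j\mathbb EY_j=\mu I$, then
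$$\Pr\Bigl(\Bigl\|\sum_jY_j-\mu I\Bigr\|\ge\eta\mu\Bigr)\le2Ne^{-\eta^2\mu/(3N)}\qquad(0<\eta\le1).\tag{6.1}$$

**Lemma 9.** *Let $S_1,\dots,S_k$ be separable and strictly positive, with $k\le N$. There are strictly positive $\tilde S_i$, each a sum of $T=\lceil CkN\log N\rceil$ matrices $ww^*$ with $w$ a product vector, such that*
$$\Bigl\|\sum_i\log\tilde S_i-\sum_i\log S_i\Bigr\|\le\frac1{100}.$$

*Proof.* Consider one factor $S=\sum_jw_jw_j^*$. The numbers $p_j=w_j^*S^{-1}w_j/N$ sum to one. Draw $T$ independent indices from this distribution, and let $\tilde S$ be the average of the corresponding matrices $w_jw_j^*/p_j$. Then
$$S^{-1/2}\tilde SS^{-1/2}=I+\Delta$$
is an average of $T$ independent matrices $Y$ with $0\le Y\le NI$ and $\mathbb EY=I$.

For $s>0$ put $B_s=S^{1/2}(S+sI)^{-1/2}$ and $M_s=S^{1/2}(S+sI)^{-1}$. Then $\|B_s\|\le1$ and $\int_0^\infty M_s^2\,ds=I$. So $\mathcal L(Y)=\int_0^\infty M_sYM_s\,ds$ is a positive linear map that fixes $I$. If $\|\Delta\|\le1/2$, then
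$$(S+sI)^{-1}-(\tilde S+sI)^{-1}=M_s\Delta M_s-M_s\Delta B_s(I+B_s\Delta B_s)^{-1}B_s\Delta M_s .$$
The subtracted term lies between $0$ and $2\|\Delta\|^2M_s^2$. The left side integrates to $\log\tilde S-\log S$, and so
$$\|\log\tilde S-\log S-\mathcal L(\Delta)\|\le2\|\Delta\|^2.\tag{6.2}$$

Sample all factors independently. Apply (6.1) to each factor, with $\mu=T$ and $\eta=1/(20\sqrt k)$. Apply it once more to all $kT$ matrices $\mathcal L_i(Y)$, with $\mu=kT$ and $\eta=1/(200k)$. For the stated $T$, the failure probabilities add up to less than one. Hence there is an outcome with
$$\|\Delta_i\|\le\frac1{20\sqrt k}\ \text{ for all }i,\qquad\Bigl\|\sum_i\mathcal L_i(\Delta_i)\Bigr\|\le\frac1{200}.$$
Summing (6.2) over $i$ completes the proof. ∎

### 6.3 Counting Posteriors

The sparsified factors may still be arbitrarily badly conditioned, so a net on their parameters is of no use. We count sign patterns instead. By [Wa68, PR93], $J$ real polynomials of degree at most $d$ in $P$ variables realize at most $(CdJ)^P$ sign vectors in $\{-,0,+\}^J$.

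**Lemma 10.** *For $1\le k\le N$, the density matrices of length at most $k$ can be covered by $\exp(Ck^2Nn\log^2N)$ closed balls of radius $1/100$ in trace distance.*

*Proof.* By F2 it suffices to cover the strictly positive ones. By Lemma 9 and F4, each of these is within $1/100$ in trace norm of some $e^X/\operatorname{tr}e^X$ with $X=\sum_i\log\tilde S_i$.

By interpolation, $\log\tilde S_i$ is a real polynomial in $\tilde S_i$ of degree less than $N$. Treat its coefficients as free variables, along with the coordinates of the two factors of each product vector. Then $X$ is a value of one fixed polynomial map, of degree at most $4N$, in
$$P=k\bigl(2T(m+n)+N\bigr)\le Ck^2Nn\log N$$
real variables. By changing a constant coefficient, we may assume that the largest eigenvalue of $X$ is zero.

The entries of $R=(I-X)^{-1}$ have modulus at most one. They are ratios of polynomials of degree at most $4N^2$, with the positive denominator $\det(I-X)$. Compare their real and imaginary parts with all multiples of $\delta=1/(600N^2)$ in $[-1,1]$. These comparisons are the signs of $O(N^4)$ polynomials, so they have at most $\exp(CP\log N)$ outcomes.

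If $X$ and $X'$ give the same outcome, then $\|R-R'\|_2\le\sqrt2N\delta$. Now $e^X=\phi(R)$, where $\phi(r)=e^{1-1/r}$ is $2$-Lipschitz on $(0,1]$. A Lipschitz function of Hermitian matrices has the same Lipschitz constant in Frobenius norm [Bha97]. Therefore
$$\|e^X-e^{X'}\|_1\le2\sqrt2N^{3/2}\delta .$$
Both traces are at least one, so normalizing at most doubles this distance. The result is less than $1/100$. One ball for each outcome thus suffices. ∎

*Proof of Theorem 8(b).* Let $\mathcal D$ be the set of density matrices, which has dimension $N^2-1$. A ball of radius $r$ in trace distance is contained in a translate of $r(\mathcal D-\mathcal D)$. The Rogers–Shephard inequality [RS57] gives
$$\operatorname{vol}(\mathcal D-\mathcal D)\le4^{N^2-1}\operatorname{vol}(\mathcal D).$$
So such a ball has probability at most $(4r)^{N^2-1}$.

Let $k=\lfloor c\sqrt m/\log n\rfloor$. If $k=0$ there is nothing to prove. Otherwise, enlarge the balls of Lemma 10 to radius $0.21$. Since $\log N\le2\log n$, the probability that $W$ lies in one of them is at most
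$$\exp(4Cc^2N^2)\,(0.84)^{N^2-1}.$$
This tends to zero if $c$ is small enough. ∎

## 7 Summary of the Bounds

| Posterior on $\mathbb C^m\otimes\mathbb C^n$, $m\le n$ | Separable observations needed |
|---|---|
| Entangled pure state | $2$ |
| Uniformly random, exactly or within distance $1/5$ | between $c\sqrt m/\log n$ and $C\sqrt m\log n$ |
| Worst case of full rank | more than $\frac{mn}{2(m+n)}$ and at most $\lfloor m/2\rfloor+1$ |
| Worst case of full rank, $n\ge2m(m-1)$ | exactly $\lfloor m/2\rfloor+1$ |

## 8 Conclusions

Separable evidence can produce every full-rank posterior, and the number of observations needed is bounded in terms of the smaller space alone. Here the distinction drawn in [WK] between separable and decoupled matrices matters. A decoupled matrix is diagonal in the tensor product of two orthonormal bases. For $m=n$ the logarithms of such matrices form a set of dimension at most $3n^2$. So almost every posterior needs at least $n^2/3$ decoupled observations, whereas $n/2+1$ separable ones always suffice.

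Several questions remain open. For $m=n$ we have only placed $L(n,n)$ between $n/4$ and $n/2+1$, and we conjecture that the lower bound is asymptotically correct. The upper bound does not cover exact factorization of singular matrices, although these are limits of matrices that it does cover. We also do not know whether some posteriors need on the order of $m$ observations when a constant error is allowed.

Finally, the proof of Theorem 3 uses only the dimension of the set of product vectors. For $r$ qubits and fully separable observations it gives the lower bound $2^r/(2r+1)$. We have no matching upper bound.

## Appendix A. Proof of Lemma 6

A *scheme* consists of vectors $a_1,\dots,a_k\in\mathbb R^m$, each with distinct entries and with $\sum_ia_i=0$, together with signs $s_i(j)$. We require both signs to occur for every $j$. Using $s_i(j)$ in place of the sign of $(E_i)_{jj}$, each position $(x,y)$ receives $k$ labels, namely $\mathsf C^i_y$ or $\mathsf R^i_x$ for each $i$.

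Call the scheme *good* if, for all positions except at most one, we can select two of their labels so that the selected pairs are distinct edges of a forest. This is the notion of independence in hypergraphic matroids [Lor75].

**A good scheme suffices.** Use the labels of the scheme to define pieces for arbitrary complex matrices $E_i$ with sum zero. At each position, put $+1$ and $-1$ in the two selected matrices and zero in the others. Put zero in all matrices at the omitted position, if there is one. The array indexed by positions and pieces is then the signed incidence matrix of a forest, with at most one additional zero row. Its rank is at least $m^2-1$.

So some minor of order $m^2-1$ is a nonzero polynomial on the complex space of tuples with sum zero. The Hermitian tuples are a real form of this space. Those with the prescribed diagonal signs are a nonempty open subset of that real form, and the polynomial cannot vanish on all of it. This provides the matrices $E_i$ required in Lemma 5.

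**The cases $m=2$ and $m=3$.** Take $k=2$, $a_1=(m,\dots,1)$, $a_2=-a_1$, $s_1\equiv+$ and $s_2\equiv-$. Position $(x,y)$ joins $\mathsf C^1_y$ to $\mathsf R^2_x$ if $x\ge y$, and it joins $\mathsf R^1_x$ to $\mathsf C^2_y$ if $x<y$. For $m=2$ these edges form two disjoint paths. The same is true for $m=3$ after omitting $(3,1)$.

**From $(m,k)$ to $(m+2,k+1)$.** Suppose we have a good scheme with $k=\lfloor m/2\rfloor+1\ge2$. Add two indices $\alpha,\beta$ and one vector $a_0$. For a large $M$, set
$$a_i(\alpha)=2M,\quad a_i(\beta)=3M\quad(1\le i\le k),\qquad a_0(\alpha)=-2kM,\quad a_0(\beta)=-3kM .$$
On the old indices, give $a_0$ small distinct values and subtract these from $a_1$, so that the order of $a_1$ is unchanged. Keep the old signs, and set $s_0\equiv+$, $s_1(\alpha)=+$, $s_2(\alpha)=-$ and $s_1(\beta)=-$. The remaining signs are arbitrary.

Keep the old forest. We select edges for the new positions using only new labels.

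1. For an old index $x$, position $(x,\alpha)$ has the labels $\mathsf R^0_x$ and all $\mathsf C^i_\alpha$ with $i\ge1$. Likewise $(x,\beta)$ has $\mathsf R^0_x$ and all $\mathsf C^i_\beta$ with $i\ge1$. The path
$$\mathsf C^1_\alpha,\ \mathsf C^1_\beta,\ \mathsf C^2_\alpha,\ \mathsf C^2_\beta,\ \dots,\ \mathsf C^k_\beta$$
has $2k-1\ge m$ edges. Keep its first $m$ edges and insert $\mathsf R^0_x$ in the middle of the $x$th. This gives a path with one edge for each of these $2m$ positions.

2. Exchanging rows and columns gives a second path for the positions $(\alpha,y)$ and $(\beta,y)$. It uses the labels $\mathsf R^i_\alpha$, $\mathsf R^i_\beta$ with $i\ge1$ and $\mathsf C^0_y$, so it is disjoint from the first.

3. For $(\alpha,\beta)$, $(\beta,\alpha)$ and $(\beta,\beta)$, select the edges $\mathsf R^0_\alpha\mathsf C^1_\beta$, $\mathsf C^0_\alpha\mathsf R^1_\beta$ and $\mathsf C^0_\beta\mathsf R^1_\beta$ respectively. Each attaches a previously unused vertex.

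4. For $(\alpha,\alpha)$, select $\mathsf C^1_\alpha\mathsf R^2_\alpha$. This edge joins two different components.

No cycle has been created and no new position has been omitted, so the enlarged scheme is good. The lemma follows by induction. ∎
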